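\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\newcommand{\du}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\pJ}{p_{\mathrm J}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Learning the shape of the gamma prior in Poisson prediction\\ while dominating the Jeffreys prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the prediction of $d$ independent Poisson observables under the Kullback--Leibler (K--L) loss. An empirical Bayesian predictive distribution that estimates the rate of a gamma prior with shape $1/2$ is known to dominate the predictive distribution based on the Jeffreys prior. We ask which shapes $\beta$ can be learned from large counts without losing this domination. The answer is $\beta=1/2$ and $\beta>1$. Among all dominating predictive distributions, the smallest fraction of the Bayes savings that must be given up is $2/d$ for $\beta=1/2$, is of exact order $d^{-\min(1,\beta-1)}$ for $\beta>1$, and is $1$ for every other shape. We also give closed-form estimators of the shape and the rate whose predictive distribution dominates that based on the Jeffreys prior for every $d\ge3$ and all durations. It attains the optimal orders without knowledge of $\beta$, apart from a logarithmic factor at $\beta=2$.
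\end{abstract}

\noindent\textbf{\textit{Keywords:}} Predictive distribution; Kullback--Leibler loss; Empirical Bayes; Relative savings loss; Poisson--gamma model

\section{Introduction}

An empirical Bayes procedure can be justified in two ways. It may be almost as good as the Bayes procedure when the assumed prior is correct, and it may be better than a standard procedure whatever the parameters are. The James--Stein estimator has both properties \citep{EM73}. This study examines when the two can be combined in the prediction of counts.

The usual empirical Bayes model for counts, used for example in disease mapping \citep{CK87}, draws the Poisson means from a gamma distribution. Both the shape and the rate of this distribution are fitted to the data. Fitting the shape matters because it allows the predictions to be pulled toward the average count by an amount that reflects how similar the units are.

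Let $x=(x_1,\dots,x_d)$ and $y=(y_1,\dots,y_d)$ have independent components $x_i\sim\Po(r\lambda_i)$ and $y_i\sim\Po(s\lambda_i)$. The durations $r,s>0$ are known and $\lambda\in(0,\infty)^d$ is unknown. We write $X=\sum_ix_i$ and $Y=\sum_iy_i$. The K--L risk of a predictive distribution $q(y;x)$ is
$$\E\Big(\log\frac{p(y\mid\lambda)}{q(y;x)}\;\Big|\;\lambda\Big).$$
The standard of comparison is the Bayesian predictive distribution $\pJ$ based on the Jeffreys prior $\prod_i\lambda_i^{-1/2}$. Its risk is below $1.04$ times the minimax risk, and \citet{Li23} calls any predictive distribution with this property nearly minimax.

Several improvements on $\pJ$ are known. \citet{K04,K06} obtained them from shrinkage priors and from proper priors. \citet{LK22} obtained them from superharmonic functions of $(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d})$, including priors that shrink toward a subspace. The work closest to ours is \citet{Li23}, which follows \citet{XZ11} on the normal model. It fixes the shape of the gamma prior at $1/2$, estimates the rate, and proves domination for $d\ge3$. In point estimation, \citet{GY88} studied domination under entropy loss, and \citet{GHT83} under quadratic losses. \citet{SH19} studied Bayes and empirical Bayes estimators that shrink toward the mean of the data. These have small risk over large regions but do not achieve uniform domination. Sharp regret bounds for Poisson empirical Bayes estimation \citep{PW21} do not impose domination.

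To our knowledge, it has not been asked whether the shape can be learned under the requirement of domination. We show that the answer depends on the true shape and changes at the exponential distribution. The negative results apply to every predictive distribution that dominates $\pJ$, including all those just cited. The positive results are obtained within the two-parameter empirical Bayes model.

Section 2 bounds the savings that a dominating predictive distribution can attain. Section 3 constructs dominating empirical Bayesian predictive distributions with an estimated shape and shows that they meet these bounds. Section 4 compares them with those of \citet{Li23}. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

\section{Savings attainable under domination}

Let
$$G(q,\lambda)=\E\Big(\log\frac{q(y;x)}{\pJ(y\mid x)}\;\Big|\;\lambda\Big)$$
be the risk reduction offered by $q$, and let $\mathcal Q$ be the set of predictive distributions with $G(q,\lambda)\ge0$ for all $\lambda$. For a finite measure $\pi$, put $G(q,\pi)=\int G(q,\lambda)\pi(\du\lambda)$. This quantity is maximized by the Bayesian predictive distribution $p_\pi$ \citep{A75}. We call $S(\pi)=G(p_\pi,\pi)$ the Bayes savings. Let $\pi_{\beta,\alpha}$ be the prior under which
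$$\lambda_i\sim\Gamma(\beta,\alpha)=\frac{\alpha^\beta}{\Gamma(\beta)}\lambda_i^{\beta-1}e^{-\alpha\lambda_i},\quad\text{iid}.$$
We use the criterion of \citet{EM73}.

\begin{definition}
The relative savings loss of $q$ is
$$\rho(q;\beta,\alpha)=1-\frac{G(q,\pi_{\beta,\alpha})}{S(\pi_{\beta,\alpha})}.$$
Let $\rho_d^*(\beta)=\inf_{q\in\mathcal Q}\limsup_{\alpha\to0}\rho(q;\beta,\alpha)$. The shape $\beta$ is called learnable if $\rho_d^*(\beta)\to0$ as $d\to\infty$.
\end{definition}

For $q\in\mathcal Q$, the relative savings loss lies in $[0,1]$. The limit $\alpha\to0$ corresponds to large counts, which is the regime in which \citet{Li23} derives the estimator of the rate. Throughout, we put
$$\sigma=\frac{s}{r+s},\qquad b=\frac d2-1.$$

\begin{proposition}\label{P1}
We have $\lim_{\alpha\to0}S(\pi_{\beta,\alpha})/\alpha=\sigma dI_\beta/(2r)$, where $I_\beta=(\beta-3/4)/(\beta-1)$ if $\beta=1/2$ or $\beta>1$, and $I_\beta=\infty$ otherwise.
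\end{proposition}

Thus the savings are largest for the shapes $\beta\le1$ other than $1/2$. We first show that a dominating predictive distribution obtains a vanishing fraction of them.

\begin{theorem}\label{T1}
If $0<\beta\le1$ and $\beta\ne1/2$, then for every $d$,
$$\lim_{\alpha\to0}\,\inf_{q\in\mathcal Q}\rho(q;\beta,\alpha)=1.$$
\end{theorem}

Next, we give lower bounds for the remaining shapes.

\begin{theorem}\label{T2}
Let $d\ge3$.
\begin{itemize}
\item[(i)] If $\beta>1$, there is $c>0$, depending only on $\beta$, such that $\liminf_{\alpha\to0}\inf_{q\in\mathcal Q}\rho(q;\beta,\alpha)\ge c\,d^{1-\beta}$.
\item[(ii)] If $\beta=1/2$ or $\beta>1$, then $\rho_d^*(\beta)\ge1/(dI_\beta)$.
\end{itemize}
\end{theorem}

In Theorem \ref{T1} and Theorem \ref{T2}(i), $q$ may depend on both hyperparameters, so these bounds measure the cost of domination alone. Theorem \ref{T2}(ii) measures the cost of not knowing the rate.

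\section{A class of empirical Bayesian predictive distributions with estimated shape}

Substituting estimators $\hat\beta(x)$ and $\hat\alpha(x)$ into the Bayesian predictive distribution based on $\pi_{\beta,\alpha}$ gives the product of negative binomial distributions
\begin{equation}\label{EB}
\hat p(y\mid x)=\Big(\frac{r+\hat\alpha}{r+s+\hat\alpha}\Big)^{X+d\hat\beta}\Big(\frac{s}{r+s+\hat\alpha}\Big)^{Y}\prod_{i=1}^d\frac{\Gamma(x_i+y_i+\hat\beta)}{\Gamma(x_i+\hat\beta)\,y_i!}.
\end{equation}
If $d\beta>1$, the prior mean of $(d\beta-1)/\sum_i\lambda_i$ is $\alpha$. We therefore take
\begin{equation}\label{hyper}
\hat\beta=\frac12+k(x),\qquad \hat\alpha=\frac{r(d\hat\beta-1)}{X+1},
\end{equation}
where $k(x)\ge0$ remains to be chosen.

If $\beta>1$, then $\E(\lambda_i)\E(1/\lambda_i)=\beta/(\beta-1)$. The sample counterpart of this product is
$$R(x)=\frac{X}{d^2}\sum_{i=1}^d\frac1{x_i}\ge1,$$
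which suggests $k=1/2+1/(R-1)$. To obtain domination, we reduce this value when the smallest count is small, either in absolute terms or relative to the total. The smallest count enters through the smooth function
$$W(x)=-4\log\sum_{i=1}^de^{-x_i/4}-10,\qquad \min_ix_i-4\log d-10\le W(x)\le\min_ix_i-10.$$
For $\theta\in[1/2,1]$ and $K\in[0,\infty]$, let $k(x)=0$ if $W(x)\le0$, and otherwise let
\begin{equation}\label{k}
k(x)=\min\Big\{K,\ \ \theta+\frac1{R(x)-1},\ \ \frac{\sqrt{bX}}{2d},\ \ \frac{b^2\,W(x)}{8(X+b^2)}\Big\},
\end{equation}
with $1/0=\infty$. We denote the predictive distribution \eqref{EB}--\eqref{k} by $\hat p_{\theta,K}$. The basic choice is $\hat p_{1/2,\infty}$. The estimators do not depend on $s$.

\begin{theorem}\label{T3}
For all $d\ge3$, $r,s>0$, $\theta\in[1/2,1]$, $K\in[0,\infty]$ and $\lambda$,
$$G(\hat p_{\theta,K},\lambda)\ge\sigma\,\E\Big(\frac{b^2}{8X+4d}\;\Big|\;\lambda\Big)>0.$$
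Hence $\hat p_{\theta,K}$ dominates $\pJ$ and is nearly minimax.
\end{theorem}

We now bound the relative savings loss. Let $a_d(\beta)$ equal $d^{1-\beta}$ for $1<\beta<2$, $(\log d)/d$ for $\beta=2$, and $1/d$ for $\beta>2$.

\begin{theorem}\label{T4}
There are $c,C>0$, depending only on $\beta$, $r$ and $s$, such that the following hold for all $d\ge3$.
\begin{itemize}
\item[(i)] If $\beta=1/2$ and $\alpha\le c$, then $\rho(\hat p_{1/2,\infty};\beta,\alpha)\le C/d$.
\item[(ii)] If $\beta>1$ and $d(\alpha\log d)^\beta\le c$, then
$$\rho(\hat p_{1/2,\infty};\beta,\alpha)\le C\big\{a_d(\beta)+\alpha+d(\alpha\log d)^\beta\big\}.$$
\item[(iii)] If $\beta=2$, then $\hat p_{1,3/2}$ satisfies (ii) with $1/d$ in place of $a_d(2)$.
\end{itemize}
\end{theorem}

The bounds allow $\alpha$ to vary with $d$. For example, let $\beta>1$ and $\alpha=d^{-t}$ with $1/\beta<t<1$. Then the Bayes savings tend to infinity, and $\hat p_{1/2,\infty}$ obtains a fraction of them that tends to one.

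\section{Comparison with empirical Bayesian predictive distributions with fixed shape}

\citet{Li23} uses \eqref{EB} with $\hat\beta=1/2$ and $\hat\alpha=rb'/(X+1)$, where $0<b'\le d-2$, and proves that it dominates $\pJ$. We denote this predictive distribution by $q_{b'}$. Note that $q_b=\hat p_{\theta,0}$.

\begin{proposition}\label{P2}
If $d\ge3$, and $\beta=1/2$ or $\beta>1$, then
$$\lim_{\alpha\to0}\rho(q_{b'};\beta,\alpha)=1-\frac{b'(d-2-b')}{(d\beta-1)\,dI_\beta}.$$
The limit equals $2/d$ if $\beta=1/2$ and $b'=b$. It is at least $8/9$ whenever $\beta>1$.
\end{proposition}

Therefore, $q_b$ attains the bound of Theorem \ref{T2}(ii) exactly when the shape is $1/2$. When the shape exceeds one, every $q_{b'}$ obtains at most one ninth of the savings, however large $d$ is, whereas $\hat p_{1/2,\infty}$ obtains almost all of them for large $d$. Theorems \ref{T1}--\ref{T4} and Proposition \ref{P2} together answer our question.

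\begin{corollary}
For $d\ge3$,
$$\rho_d^*(\beta)=1\quad\Big(\beta\le1,\ \beta\ne\frac12\Big),\qquad \rho_d^*\Big(\frac12\Big)=\frac2d,\qquad \rho_d^*(\beta)\asymp d^{-\min(1,\beta-1)}\quad(\beta>1),$$
where the implied constants do not depend on $d$. In particular, $\beta$ is learnable if and only if $\beta=1/2$ or $\beta>1$.
\end{corollary}

\section{Discussion}

This study determines which gamma shapes can be learned by a predictive distribution that dominates $\pJ$, and gives one closed-form predictive distribution that learns all of them.

The threshold has a simple interpretation. If $U\sim\Gamma(\beta,1)$, then $I_\beta$ is the Fisher information for location of the symmetric density of $\pm2\sqrt U$. Proposition \ref{P1} is thus an asymptotic Poisson version of the identity of \citet{B71}. When $I_\beta=\infty$, the savings come from the rare coordinates with very small means, and domination does not allow them to be exploited. When $1<\beta<2$, the same restriction applies to means below about $1/d$ times the average. It then costs more than estimating the rate does. Our lower bounds are obtained by adding mass to the prior, a device that goes back to the restricted Bayes solutions of \citet{HL52}.

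The results have some limitations. The constants in \eqref{k} were chosen to keep the proof short and are conservative. The estimated shape exceeds $1/2$ only if all counts exceed $10$, and then by at most $d/32$. The lower bounds concern fixed $d$ and $\alpha\to0$, where the savings themselves tend to zero, and we make no claim of impossibility for fixed $\alpha$ and $d\to\infty$. At $\beta=2$, the exact order is attained by a member of the class tuned to that shape, and our bound for $\hat p_{1/2,\infty}$ has an extra factor $\log d$. The sharp constant in $\rho_d^*(\beta)$ for $\beta>1$ remains to be found.

\section{Proofs}

Replacing $(\lambda,s,\alpha)$ by $(r\lambda,s/r,\alpha/r)$, we assume $r=1$. Put $T=1+s$, so that $\sigma=\int_1^Tt^{-2}\du t$, and put $\kappa=\beta-1/2$. The $i$th unit vector is denoted by $e_i$.

By \citet[Lemma 1]{K15}, the K--L risk of a Bayesian predictive distribution equals
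$$\int_1^T\sum_{i=1}^d\E\Big(\hat\lambda_i-\lambda_i-\lambda_i\log\frac{\hat\lambda_i}{\lambda_i}\;\Big|\;\lambda\Big)\du t,$$
where $\hat\lambda_i$ is the posterior mean given $N\sim\Po(t\lambda)$. For the Jeffreys prior, $\hat\lambda_i=n_i/t$ with $n_i=N_i+1/2$. Let $\pi$ be a finite measure with a positive density and finite first moments, and write its posterior mean as $(n_i+\xi_i)/t$. Subtracting the two risks, integrating over $\pi$ and conditioning on $N$, we obtain
\begin{equation}\label{S}
S(\pi)=\int_1^T\sum_{i=1}^d\E_\pi\Big(n_i\,\phi\Big(\frac{\xi_i}{n_i}\Big)\Big)\frac{\du t}{t},\qquad\phi(v)=(1+v)\log(1+v)-v.
\end{equation}
Here $\E_\pi$ denotes integration over $\lambda\sim\pi$ and $N\sim\Po(t\lambda)$. We have $\phi(v)\le v^2/2$ for $v\ge0$, and $\phi(v)=\sum_{j\ge2}|v|^j/(j(j-1))$ for $-1\le v\le0$. Hence
\begin{equation}\label{phi}
\phi(v)\le\frac{v^2}2\big(1+\min(1,|v|)\big)\le v^2\quad(v\ge-1),\qquad\phi(v)\ge\frac{v^2}2\quad(-1\le v\le0).
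\end{equation}

We use three lemmas, which are proved in the Appendix.

\begin{lemma}\label{L1}
Let $\Pi(\du u)=h(u)\prod_iu_i^{-1/2}\du u$ be a finite measure on $(0,\infty)^d$ with finite first moments, where $h$ is positive, bounded and locally Lipschitz. Put $\zeta_i=u_i\partial_i\log h$, and suppose that $I(\Pi)=\int\sum_i\zeta_i^2/u_i\,\du\Pi$ is finite. If $\Pi^\alpha$ is the image of $\Pi$ under $u\mapsto u/\alpha$, then
$$\limsup_{\alpha\to0}S(\Pi^\alpha)/\alpha\le\sigma I(\Pi)/2.$$
\end{lemma}

For the next two lemmas, let $k\ge0$ be a bounded function on $\mathbb Z^d$ that vanishes whenever some $x_i\le0$. Define
$$\delta_i^+=\max\{0,\ k(x+e_i)-k(x),\ k(x)-k(x-e_i)\},\qquad\delta^-=\max_i\big(k(x-e_i)-k(x)\big)_+,$$
and $\delta=d\,\delta^-+\sum_i\delta_i^+$. Let $F(k)=k(k-1)_+/2$. Let $J_i(x)=F(k(x))/x_i$ if $x_i\ge1$, and $J_i(x)=0$ otherwise.

\begin{lemma}\label{L2}
Let $d\ge3$ and $m=b+dk(x)$. The predictive distribution \eqref{EB}--\eqref{hyper} satisfies $G(\hat p,\lambda)\ge\sigma\,\E(\Psi(x)\mid\lambda)$, where
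$$\Psi(x)=\frac{m^2}{2(X+m+1)}-\delta-\sum_{i=1}^d\max_{l\in\{-1,0,1\}}J_i(x+le_i).$$
\end{lemma}

\begin{lemma}\label{L3}
Let $k$ be given by \eqref{k}. If $\min_ix_i\ge10$, then $\delta\le(2.5+5.3k(x))\,b^2/(8X)$.
\end{lemma}

\noindent\textbf{Proof of Proposition \ref{P1}.}
Under $\pi_{\beta,\alpha}$, we have $U_i=\alpha\lambda_i\sim\Gamma(\beta,1)$ and
\begin{equation}\label{xi}
\xi_i=\kappa-\frac{\alpha(N_i+\beta)}{t+\alpha}.
\end{equation}
As $\alpha\to0$, $\alpha N_i\to tU_i$ in probability, so $n_i\phi(\xi_i/n_i)/\alpha\to(\kappa-U_i)^2/(2tU_i)$ in probability. A direct calculation gives $\E((\kappa-U_i)^2/U_i)=I_\beta$. By \eqref{S} and Fatou's lemma, $\liminf S(\pi_{\beta,\alpha})/\alpha\ge\sigma dI_\beta/2$. If $I_\beta<\infty$, Lemma \ref{L1} with $\Pi=\pi_{\beta,1}$ and $\zeta_i=\kappa-u_i$ gives the reverse inequality. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.}
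If $q\in\mathcal Q$ and $\tilde\pi\ge\pi$ as measures, then
\begin{equation}\label{major}
G(q,\pi)\le G(q,\tilde\pi)\le S(\tilde\pi).
\end{equation}
It therefore suffices to find $\tilde\pi\ge\pi=\pi_{\beta,\alpha}$ with $S(\tilde\pi)=o(S(\pi))$.

\textbf{Case 1:} $1/2<\beta\le1$. The function $h_\beta(u)=u^\kappa e^{-u}/\Gamma(\beta)$ increases on $(0,\kappa]$. For $0<\eta\le\kappa/2$, let $\Pi_\eta$ have density $\prod_iu_i^{-1/2}h_\beta(\max(u_i,\eta))$. Then $\Pi_\eta^\alpha\ge\pi$, and each factor of $\Pi_\eta$ has mass at most $1+2\eta^\beta/\Gamma(\beta)$. Hence
\begin{equation}\label{Ieta}
I(\Pi_\eta)\le d\exp\Big(\frac{2d\eta^\beta}{\Gamma(\beta)}\Big)\int_\eta^\infty(\kappa-u)^2\,\frac{u^{\beta-2}e^{-u}}{\Gamma(\beta)}\,\du u<\infty.
\end{equation}
Lemma \ref{L1} gives $S(\Pi_\eta^\alpha)=O(\alpha)$, whereas $S(\pi)/\alpha\to\infty$ by Proposition \ref{P1}.

\textbf{Case 2:} $\beta<1/2$. Assume $\alpha\le1$. Constants may depend on $\beta$, $d$ and $s$. Let $\pi'=\pi_{1/2,\alpha}$ and $\tilde\pi=\pi+\alpha^{-1/2}\pi'$. Fix $t\in[1,T]$. Let $f$ and $f'$ be the marginal probability functions of $N$ under $\pi$ and $\pi'$, and put $w=f/(f+\alpha^{-1/2}f')$. The quantities in \eqref{S} for the three priors satisfy $\tilde\xi_i=w\xi_i+(1-w)\xi_i'$, and $\xi_i,\xi_i'\le0$ by \eqref{xi}. Using $\tilde\xi_i^2\le2w^2\xi_i^2+2(1-w)\xi_i'^2$ and \eqref{phi}, we obtain
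\begin{equation}\label{mix}
S(\tilde\pi)\le2\int_1^T\sum_i\E_\pi\Big(\frac{w\,\xi_i^2}{n_i}\Big)\frac{\du t}t+4\alpha^{-1/2}S(\pi').
\end{equation}

Write $f/f'=\prod_j\ell(N_j)$. Since $\ell(n+1)/\ell(n)=(n+\beta)/(n+1/2)<1$, we have $\ell\le\ell(0)=(\alpha/(t+\alpha))^\kappa$, and so $\alpha^{1/2}\ell\le C\alpha^\beta$. Moreover, $\ell(N_j)$ is the posterior mean under $\pi'$ of the ratio $\Gamma(1/2)(\alpha\lambda_j)^\kappa/\Gamma(\beta)$ of the prior densities. Jensen's inequality gives
$$\E_\pi\big(\ell(N_j)^\beta\big)=\E_{\pi'}\big(\ell(N_j)^{1+\beta}\big)\le C\int_0^\infty u^{-1+\beta/2+\beta^2}e^{-u}\du u<\infty.$$
Now $w\le(\alpha^{1/2}f/f')^\beta\le C\alpha^{\beta^2}\prod_{j\ne i}\ell(N_j)^\beta$. By independence and \eqref{phi}, the first term in \eqref{mix} is at most $C\alpha^{\beta^2}S(\pi)$. The second term is $O(\alpha^{1/2})$ by Proposition \ref{P1}. Finally, the event $N_1=0$ has probability $(\alpha/(t+\alpha))^\beta$ under $\pi$, and $\xi_1\le\kappa<0$. Thus \eqref{S} gives $S(\pi)\ge c\alpha^\beta$, and $S(\tilde\pi)/S(\pi)\to0$. \qed

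\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
(i) The construction of $\Pi_\eta$ and the bound \eqref{Ieta} remain valid for $\beta>1$. For $\eta\le\kappa/2$, the integral in \eqref{Ieta} is at most $I_\beta(1-c_1\eta^{\beta-1})$, where $c_1>0$ depends only on $\beta$. Take $\eta=c_2/d$ with $c_2=\min\{\kappa/2,\ c_1\Gamma(\beta)/4\}$. By \eqref{major}, Lemma \ref{L1} and Proposition \ref{P1},
$$\limsup_{\alpha\to0}\,\sup_{q\in\mathcal Q}\big(1-\rho(q;\beta,\alpha)\big)\le\frac{I(\Pi_\eta)}{dI_\beta}\le\exp\Big(-\frac{c_1\eta^{\beta-1}}2\Big)\le1-c\,d^{1-\beta}.$$

(ii) Fix $q\in\mathcal Q$ and put $\bar\rho=\limsup_{\alpha\to0}\rho(q;\beta,\alpha)$ and $n=d\beta>1$. For $\epsilon,\tau_0>0$, let
$$w(\tau)=\tau^{\epsilon-2}e^{-\tau}\mathbf 1(\tau>\tau_0),\qquad\Pi=\int\pi_{\beta,\tau}\,w(\tau)\du\tau.$$
Then $\Pi^\alpha=\int\pi_{\beta,\alpha\tau}w(\tau)\du\tau$. Since $G(q,\cdot)\ge0$, Fatou's lemma and Proposition \ref{P1} give
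\begin{equation}\label{fatou}
\liminf_{\alpha\to0}\frac{G(q,\Pi^\alpha)}\alpha\ge(1-\bar\rho)\,\frac{\sigma dI_\beta}2\int\tau w(\tau)\du\tau.
\end{equation}

Lemma \ref{L1} applies to $\Pi$ with $\zeta_i=\kappa-u_i\E(\tau\mid u)$. Put $M=\sum_iu_i$. The conditional mean of $\sum_i(\kappa-\tau u_i)^2/u_i$ given $u$ is $\sum_i\zeta_i^2/u_i+M\,\mathrm{Var}(\tau\mid u)$. Therefore
$$I(\Pi)=dI_\beta\int\tau w(\tau)\du\tau-\int M\,\mathrm{Var}(\tau\mid u)\,\du\Pi.$$
Combining this with \eqref{fatou} and $G(q,\Pi^\alpha)\le S(\Pi^\alpha)$, we obtain
$$\bar\rho\,dI_\beta\int\tau w(\tau)\du\tau\ge\int M\,\mathrm{Var}(\tau\mid u)\,\du\Pi.$$
Given $u$, the distribution of $\tau$ is $\Gamma(n+\epsilon-1,1+M)$ truncated to $\tau>\tau_0$. Letting $\tau_0\to0$ and using Fatou's lemma again,
$$\bar\rho\,dI_\beta\,\Gamma(\epsilon)\ge\int_0^\infty\frac{M(n+\epsilon-1)}{(1+M)^2}\,\frac{\Gamma(n+\epsilon-1)M^{n-1}}{\Gamma(n)(1+M)^{n+\epsilon-1}}\,\du M=\frac{n\,\Gamma(\epsilon)}{n+\epsilon}.$$
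Letting $\epsilon\to0$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.}
By \eqref{k}, whenever $k(x)>0$,
\begin{equation}\label{kb}
k\le\frac{x_i-10}8,\qquad k\le\frac{b^2\min_jx_j}{8X}\le\frac{b^2}{8d},\qquad d^2k^2\le\frac{bX}4,\qquad(k-1)R\le k.
\end{equation}
In particular, $k$ is bounded. By Lemma \ref{L2}, it suffices to prove $\Psi\ge\Psi_0/4$, where $\Psi_0=b^2/(2X+d)$. If $\min_ix_i\le9$, then $k$ vanishes at $x$ and at every $x\pm e_i$, so $\Psi=\Psi_0$. Assume that $\min_ix_i\ge10$. Then $X\ge10d\ge20b$. Put $\varepsilon=b^2/(8X)$, $k=k(x)$ and $u=dk$.

For the first term of $\Psi$, we use the identity
$$\frac{(b+u)^2}{X+b+u+1}-\frac{b^2}{X+b+1}-\frac{u^2}X=\frac{u}{X+b+u+1}\Big(2b-\frac{u(b+1)}X-\frac{u^2}X-\frac{b^2}{X+b+1}\Big).$$
By \eqref{kb}, $u\le X/8$ and $u^2\le bX/4$. Since $b+1\le3b$, the expression in parentheses is at least $(2-3/8-1/4-1/20)b=1.325b$. Also $X+b+u+1\le1.175X$ and $u\ge2bk$. The right-hand side is therefore at least $18\varepsilon k$, and
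\begin{equation}\label{main}
\frac{m^2}{2(X+m+1)}\ge\Psi_0+\frac{d^2k^2}{2X}+9\varepsilon k.
\end{equation}

For the last term of $\Psi$, let $k'=k(x+le_i)$. We have $F(k')\le F(k)+k'(k'-k)_+$, $k'-k\le\delta_i^++\delta^-$ and $k'\le(x_i+l)/8$. Thus
$$\sum_i\max_lJ_i(x+le_i)\le F(k)\sum_i\frac1{x_i-1}+\frac\delta8.$$
Suppose that $F(k)>0$. Then $k>1$, so \eqref{kb} gives $b^2>8d>16b$, and hence $d^2\le5b^2$. It also gives
$$F(k)\sum_i\frac1{x_i}=\frac{F(k)\,d^2R}X\le\frac{d^2k^2}{2X},\qquad\frac1{x_i-1}=\frac1{x_i}\Big(1+\frac1{x_i-1}\Big)\le\frac1{x_i}\Big(1+\frac1{8k}\Big).$$
The extra term produced by the factor $1+1/(8k)$ is at most $d^2k/(16X)\le2.5\varepsilon k$. Whether or not $F(k)>0$, we conclude that
\begin{equation}\label{last}
\sum_i\max_lJ_i(x+le_i)\le\frac{d^2k^2}{2X}+2.5\varepsilon k+\frac\delta8.
\end{equation}
From \eqref{main}, \eqref{last} and Lemma \ref{L3},
$$\Psi\ge\Psi_0+6.5\varepsilon k-\frac98(2.5+5.3k)\varepsilon\ge\Psi_0-2.82\varepsilon.$$
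Since $\Psi_0\ge b^2/(2.1X)\ge3.8\varepsilon$, this is at least $\Psi_0/4$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.}
Expectations are taken under $\pi=\pi_{\beta,\alpha}$, and constants depend only on $\beta$ and $s$. By the choice of $c$, we may assume that $\alpha$ is below any given constant. The savings $S(\pi)$ are $d$ times those for one coordinate, so Proposition \ref{P1} gives $S(\pi)\ge d\alpha/C$. Put
$$\Delta=\hat\beta-\beta,\qquad V=\frac{\alpha X}d,\qquad Z_i=\frac1{\alpha(x_i+1)},\qquad H=\frac1d\sum_iZ_i,\qquad Z_0=\frac1{\alpha(X+1)}.$$
The $x_i$ are iid negative binomial variables, and
\begin{equation}\label{tail}
P(x_i=j)\le C\alpha^\beta(j+1)^{\beta-1},\qquad P(Z_i>z)\le Cz^{-\beta},\qquad P(Z_0>z)\le Cz^{-3\beta}.
\end{equation}
The last bound holds because $Z_0\le\min(Z_1,Z_2,Z_3)$. Moreover, $\E V=\beta$, and $\E e^{\alpha x_i/2}$ is bounded for $\alpha\le1$.

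\textbf{Step 1: Reduction to the error in the shape.} The difference $S(\pi)-G(\hat p,\pi)$ is the expected K--L divergence from $p_\pi(\cdot\mid x)$ to $\hat p(\cdot\mid x)$. By the data processing inequality, this divergence is at most the sum over $i$ of the divergences from $\Gamma(x_i+\beta,1+\alpha)$ to $\Gamma(x_i+\hat\beta,1+\hat\alpha)$. By Taylor's formula, the $i$th term is at most half the largest variance of $\Delta\log\lambda_i-(\hat\alpha-\alpha)\lambda_i$ along the segment joining the two parameter pairs. On this segment, the variance of $\log\lambda_i$ is at most $(\log\Gamma)''(x_i+1/2)\le6/(x_i+1)$, and that of $\lambda_i$ is at most $x_i+\beta+\hat\beta$. Hence
$$\rho(\hat p;\beta,\alpha)\le C\,\E L,\qquad L=6\Delta^2H+\frac{X+d\beta+d\hat\beta}{d\alpha}(\hat\alpha-\alpha)^2.$$

If $\beta=1/2$, let $A=\{\beta/2\le V\le2\beta\}$. If $\beta>1$, put $h_0=1/(\beta-1)$ and $R_0=\beta h_0$. Fix $\tau\in(1/2,1)$ with $R_1=\tau^2R_0>1$, and let $A=\{\tau\beta\le V\le2\beta,\ H\ge\tau h_0\}$. In this case,
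\begin{equation}\label{EZ}
\E Z_i=\E\Big(\frac{1-e^{-\lambda_i}}{\alpha\lambda_i}\Big)=h_0\Big(1-\Big(\frac\alpha{1+\alpha}\Big)^{\beta-1}\Big).
\end{equation}
In both cases, $P(A^c)\le Ce^{-d/C}$. This follows from the Chernoff bound for $V$, and from Hoeffding's inequality for the $Z_i$ truncated at a large constant.

By \eqref{kb}, we have $k\le d$, $dk\le X/8$ and $k^2Z_i\le d^3Z_0$. Therefore $L\le Cd^4(1+V+Z_0+\kappa^2H)$. By \eqref{tail}, the expression in parentheses has a bounded moment of some order greater than one. H\"older's inequality gives $\E(L;A^c)\le C/d$.

On $A$, the total $X$ is of order $d/\alpha$, and $H\ge1/(V+\alpha)\ge1/C$. Since
$$\hat\alpha-\alpha=\frac{d\Delta+d(\beta-V)-1-\alpha}{X+1},$$
we obtain $L\le C\{\Delta^2H+(V-\beta)^2+d^{-2}\}$ on $A$. Thus
\begin{equation}\label{red}
\rho(\hat p;\beta,\alpha)\le C\,\E(\Delta^2H;A)+C/d.
\end{equation}

\textbf{Step 2: Proof of (i).} Let $x_*=\min_ix_i$ and $\lambda_*=\min_i\lambda_i$. Here $\Delta=k$, which vanishes unless $x_*>10$. By \eqref{kb}, $\Delta^2\le Cd^2\alpha^2x_*(x_*-1)$ on $A$. Bounding $x_*$ by the count with the smallest mean gives
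$$\E\Big(\frac{x_*(x_*-1)}{x_1+1}\;\Big|\;\lambda\Big)\le\frac{\lambda_*^2}{\lambda_1}.$$
Let $U_i=\alpha\lambda_i$ and $U'=\min_{i\ge2}U_i$. The density of $U_1$ is at most $u^{-1/2}$, so
$$\E(\Delta^2H;A)\le Cd^2\,\E\Big(\frac{\min(U_1,U')^2}{U_1}\Big)\le Cd^2\,\E\big(U'^{3/2}\big).$$
The variable $\sqrt{U_i}$ is half-normal and has hazard rate at least one. Hence $P(\sqrt{U'}>z)\le e^{-(d-1)z}$ and $\E(U'^{3/2})\le Cd^{-3}$. With \eqref{red}, this proves (i).

\textbf{Step 3: Proof of (ii).} On $A$, either some $x_i=0$ and $k=0$, or $R\ge VH\ge R_1$. In the latter case, the second entry of \eqref{k} is at most $K_1=1+1/(R_1-1)$. Thus $|\Delta|\le C$ on $A$. Put
$$x_0=C_1\Big(\log d+\frac1{d\alpha}\Big),\qquad\eta=\alpha x_0,\qquad B=\{\min_ix_i\ge x_0\},$$
where $C_1\ge28$. On $A\cap B$, we have $W\ge x_0/2$ and $X/b^2\le72\beta/(d\alpha)$. Hence the last entry of \eqref{k} exceeds $K_1$ if $C_1$ is a sufficiently large constant. The third entry is at least $\sqrt{\beta/(48\alpha)}$, which also exceeds $K_1$. Therefore
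\begin{equation}\label{free}
k=\min\Big\{K,\ \theta+\frac1{R-1}\Big\}\quad\text{on }A\cap B.
\end{equation}
Note that $\max(\alpha,1/d)\le\eta\le C$, and
\begin{equation}\label{eta}
\eta^{\beta-1}\le d\eta^\beta\le C\{d^{1-\beta}+d(\alpha\log d)^\beta\}.
\end{equation}
By symmetry and \eqref{tail},
\begin{equation}\label{AB}
\E(\Delta^2H;A\setminus B)\le C\,\E(Z_1;x_1<x_0)+Cd\,\E(Z_1)P(x_2<x_0)\le Cd\eta^\beta.
\end{equation}

Let $Z_i'=1/(\alpha x_i)$ if $x_i\ge x_0$, and $Z_i'=0$ otherwise. Let $H'$ be the average of the $Z_i'$. On $A\cap B$, we have $R=VH'\ge R_1$ and $H\le H'\le CR$. For $\hat p_{1/2,\infty}$, \eqref{free} gives $\Delta=1/(R-1)-1/(R_0-1)$. Hence, on $A\cap B$,
$$\Delta^2H\le C(R-R_0)^2\le C\{(H'-h_0)^2+(V-\beta)^2\}.$$
Since $Z_i'\le\min(2Z_i,d)$, \eqref{tail} gives $\mathrm{Var}(H')\le Ca_d(\beta)$. To bound the bias, note that $0\le Z_i'-Z_i\le2\alpha Z_i^2$ when $x_i\ge x_0$. Because $\alpha Z_i\le1$, we have $\alpha Z_i^2\le\alpha^pZ_i^{1+p}$ for $p=\min(1,\beta-1)/2$, and $\E Z_i^{1+p}\le C$. Together with \eqref{tail} and \eqref{EZ}, this gives
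\begin{equation}\label{bias}
(\E H'-h_0)^2\le C(\eta^{\beta-1}+\alpha^{\beta-1}+\alpha^p)^2\le C(\eta^{\beta-1}+\alpha).
\end{equation}
Part (ii) follows from \eqref{red}, \eqref{eta}, \eqref{AB} and \eqref{bias}.

\textbf{Step 4: Proof of (iii).} Only the bound on $A\cap B$ changes. Here $R_0=2$, and \eqref{free} gives $\Delta=0$ unless $R>3$. Hence, on $A\cap B$,
$$\Delta^2H\le C(R-2)^4\le C\{(H'-h_0)^4+(V-\beta)^4\}.$$
By \eqref{tail}, $\E Z_i'^4\le Cd^2$ and $\E Z_i'^2\le C\log d$. The fourth central moments of $H'$ and $V$ are therefore at most $C/d$. The bias is bounded, so its fourth power is also controlled by \eqref{bias}. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{P2}.}
The proof of Theorem 3 in \citet{Li23} shows that $G(q_{b'},\lambda)=\E(g(X)\mid\lambda)$, where
$$g(X)=-\Big(X+\frac d2\Big)\log\Big(1-\frac{\sigma b'}{X+1+b'}\Big)-sX\log\Big(1+\frac{b'}{TX}\Big)$$
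and the last term is zero at $X=0$. Expanding the logarithms, $(X+1)g(X)\to\sigma b'(d-2-b')/2$ as $X\to\infty$. Under $\pi_{\beta,\alpha}$, we have $\E(1/(\alpha(X+1)))\to1/(d\beta-1)$, by \eqref{EZ} with $d\beta$ in place of $\beta$. Each fixed value of $X$ has probability $O(\alpha^{d\beta})=o(\alpha)$. The formula now follows from Proposition \ref{P1}. For $\beta>1$,
$$\frac{b'(d-2-b')}{(d\beta-1)dI_\beta}\le\frac{(d-2)^2}{4(d\beta-1)dI_\beta}\le\frac1{4\beta I_\beta}=\frac{\beta-1}{\beta(4\beta-3)}\le\frac19,$$
where the last inequality is equivalent to $(2\beta-3)^2\ge0$. \qed

\begin{appendices}

\section{Proof of Lemma \ref{L1}}

Both $S$ and $I$ are homogeneous, so we may assume that $\Pi$ is a probability measure. Let $U\sim\Pi$ and $\lambda=U/\alpha$. By the Cauchy--Schwarz inequality, $\E|\zeta_i(U)|<\infty$. Since $h$ is bounded, the function $\lambda_i^{N_i+1/2}e^{-t\lambda_i}h(\alpha\lambda)$ vanishes as $\lambda_i\to0$ and as $\lambda_i\to\infty$. Integrating its derivative gives $\xi_i=\E(\zeta_i(U)\mid N)$. By \eqref{S}, \eqref{phi} and Jensen's inequality,
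$$\frac{S(\Pi^\alpha)}\alpha\le\int_1^T\sum_i\E\Big(\frac{\zeta_i(U)^2}{\alpha n_i}\Big(1+\min\Big(1,\frac{|\xi_i|}{n_i}\Big)\Big)\Big)\frac{\du t}{2t}.$$

We have $1/n_i\le2/(N_i+1)$ and
$$\frac1{N_i+1}\le\frac1{n_i}\le\frac1{N_i+1}+\frac2{(N_i+1)(N_i+2)}.$$
Thus $\E(1/(\alpha n_i)\mid U)$ is at most $2/(tU_i)$ and converges to $1/(tU_i)$. Also $\alpha n_i\to tU_i$ in probability. By Scheff\'e's lemma, $\zeta_i^2/(\alpha n_i)\to\zeta_i^2/(tU_i)$ in $L^1$. Moreover, $\xi_i/n_i\to0$ in probability, because $\E|\xi_i|\le\E|\zeta_i|$. The integrand in $t$ is bounded by $2I(\Pi)$ and converges to $I(\Pi)/(2t^2)$, which proves the lemma. \qed

\section{Proof of Lemma \ref{L2}}

All expectations are for fixed $\lambda$. We repeatedly use the Poisson identity $\lambda_i\E f(x)=\E(x_if(x-e_i))$ \citep{H78}. Put $\nu=X+d\hat\beta=X+m+1$, and note that $\hat\alpha=m/(X+1)$. The predictive distribution $\pJ$ is \eqref{EB} with $\hat\beta=1/2$ and $\hat\alpha=0$. Hence
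\begin{equation}\label{split}
\log\frac{\hat p}{\pJ}=\Big\{-\nu\log\Big(1-\frac{\sigma m}\nu\Big)-Y\log\Big(1+\frac{\hat\alpha}T\Big)\Big\}+\sum_{i=1}^d\Big\{\sum_{j=x_i}^{x_i+y_i-1}\log\Big(1+\frac k{j+1/2}\Big)-k\log T\Big\}.
\end{equation}

\textbf{Part 1: The first term.} We have $-\nu\log(1-\sigma m/\nu)\ge\sigma m+\sigma^2m^2/(2\nu)$. By the Poisson identity and $m(x-e_i)\le m+d\,\delta^-$,
$$\E\Big(Y\log\Big(1+\frac{\hat\alpha}T\Big)\Big)=s\,\E\sum_ix_i\log\Big(1+\frac{m(x-e_i)}{TX}\Big)\le\E\Big(sX\log\Big(1+\frac m{TX}\Big)+\sigma d\,\delta^-\Big),$$
where the logarithmic terms are zero at $X=0$. The inequality $\log(1+v)\le v-v^2/(2(1+v))$ for $v\ge0$ gives
$$sX\log\Big(1+\frac m{TX}\Big)\le\sigma m-\frac{\sigma(1-\sigma)m^2}{2(X+m/T)}\le\sigma m-\frac{\sigma(1-\sigma)m^2}{2\nu},$$
and this also holds at $X=0$. Thus the first term in \eqref{split} has expectation at least $\sigma\,\E(m^2/(2\nu)-d\,\delta^-)$.

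\textbf{Part 2: The $i$th summand.} Condition on the $x_j$ with $j\ne i$, and regard $k$, $F=F(k)$ and $J_i$ as functions of $x_i$. View $y_i$ as the increment over $[1,T]$ of a Poisson process of rate $\lambda_i$ whose value at time $1$ is $x_i$. Let $N$ be its value at time $t$. The expectation of the summand is
$$\int_1^T\E\Big(\lambda_i\log\Big(1+\frac k{N+1/2}\Big)-\frac kt\Big)\du t.$$
By $\log(1+v)\ge2v/(2+v)$ for $v\ge0$ and the convexity of the reciprocal,
\begin{equation}\label{log}
\log\Big(1+\frac k{N+1/2}\Big)\ge\frac k{N+1+(k-1)/2}\ge\frac k{N+1}-\frac F{(N+1)^2}.
\end{equation}
We may write $x_i=B_N$, where $B_n$ is the number of successes in the first $n$ of a sequence of Bernoulli$(1/t)$ trials independent of $N\sim\Po(t\lambda_i)$. The Poisson identity for $N$ and $k(0)=0$ give
\begin{align}
\E\Big(\frac{\lambda_ik}{N+1}-\frac kt\Big)&=-\frac1t\,\E\big(k(B_N)-k(B_{N-1});\ N\ge1\big)\notag\\
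&=-\frac1{t^2}\,\E\big(k(B_{N-1}+1)-k(B_{N-1});\ N\ge1\big)\ge-\frac{\E\delta_i^+}{t^2},\label{one}
\end{align}
because $B_{N-1}\in\{x_i-1,x_i\}$. Since $F$ vanishes at $x_i=0$, we can apply the Poisson identity once for $x_i$ and then twice for $N$. This gives
\begin{align}
\E\Big(\frac{\lambda_iF}{(N+1)^2}\Big)&=\E\Big(\frac{\lambda_i^2J_i(x_i+1)}{(N+2)^2}\Big)\le\E\Big(\frac{\lambda_i^2J_i(B_N+1)}{(N+1)(N+2)}\Big)\notag\\
&=\frac1{t^2}\,\E\big(J_i(B_{N-2}+1);\ N\ge2\big)\le\frac1{t^2}\,\E\max_{l\in\{-1,0,1\}}J_i(x_i+l).\label{two}
\end{align}
Combining \eqref{log}--\eqref{two} and integrating over $t$, the summand has expectation at least $-\sigma\,\E(\delta_i^++\max_lJ_i(x+le_i))$. Summing over $i$ and adding Part 1 proves the lemma. \qed

\section{Proof of Lemma \ref{L3}}

Formula \eqref{k} defines a locally Lipschitz function of $z\in(0,\infty)^d$. Write $|z|=\sum_jz_j$ and
$$\gamma=\frac{b^2}{8(|z|+b^2)}\le\frac18,\qquad\omega_i=\frac{e^{-z_i/4}}{\sum_je^{-z_j/4}},\qquad v_i=\frac{1/z_i}{\sum_j1/z_j}.$$
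Then $k\le\gamma\min_jz_j\le\gamma|z|/d$, $\partial_iW=\omega_i$ and $\partial_iR=R\,(1/|z|-v_i/z_i)$.

Let $z$ lie on the segment from $x-e_i$ to $x+e_i$. At almost every such point, either $\partial_ik=0$, or $k>0$ and $\partial_ik$ is the derivative of one of the last three entries of \eqref{k} that attains the minimum. We consider these three cases.

(1) If $k=\theta+1/(R-1)$, then $k\ge1/2$. Also $k\ge(R+1)/(2(R-1))$, so $R/(R-1)^2\le k^2$. Since $\partial_ik=-\partial_iR/(R-1)^2$,
$$-\frac{\gamma k}d\le-\frac{k^2}{|z|}\le\partial_ik\le\frac{k^2v_i}{z_i}\le\gamma kv_i.$$

(2) If $k=\sqrt{b|z|}/(2d)$, then $k\ge1/2$, because $|z|>10d$ and $b\ge d/6$. Hence
$$0\le\partial_ik=\frac k{2|z|}\le\frac\gamma{2d}\le\frac{\gamma k}d.$$

(3) If $k=\gamma W$, then $\partial_ik=\gamma\omega_i-k/(|z|+b^2)$. Hence $-\gamma/d\le\partial_ik\le\gamma\omega_i$.

In every case $|\partial_i\log(1+k)|\le1/8$, so $1+k(x)\ge\frac78(1+k(z))$. In cases (1) and (2), where $k(z)\ge1/2$, this implies $k(z)\le1.6k(x)$. Put $\varepsilon=b^2/(8X)$. Since $x_i\ge10$ and $X\ge30$,
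$$\gamma(z)\le\frac{30}{29}\,\varepsilon,\qquad\omega_i(z)\le e^{1/4}\omega_i(x),\qquad v_i(z)\le\frac{10}9v_i(x).$$
Therefore, almost everywhere on the segment,
$$-\frac{1.1+1.7k(x)}d\,\varepsilon\le\partial_ik(z)\le\Big(1.4\,\omega_i(x)+1.9\,k(x)v_i(x)+\frac{1.7k(x)}d\Big)\varepsilon.$$
The left inequality gives $d\,\delta^-\le(1.1+1.7k(x))\varepsilon$. Since $\sum_i\omega_i=\sum_iv_i=1$, the right inequality gives $\sum_i\delta_i^+\le(1.4+3.6k(x))\varepsilon$. Adding the two bounds proves the lemma. \qed

\end{appendices}

\begin{thebibliography}{99}
\bibitem[Aitchison(1975)]{A75} Aitchison, J. (1975). Goodness of prediction fit. \emph{Biometrika} 62, 547--554.
\bibitem[Brown(1971)]{B71} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\bibitem[Clayton and Kaldor(1987)]{CK87} Clayton, D. and Kaldor, J. (1987). Empirical Bayes estimates of age-standardized relative risks for use in disease mapping. \emph{Biometrics} 43, 671--681.
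\bibitem[Efron and Morris(1973)]{EM73} Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors---an empirical Bayes approach. \emph{J. Amer. Statist. Assoc.} 68, 117--130.
\bibitem[Ghosh et al.(1983)]{GHT83} Ghosh, M., Hwang, J. T. and Tsui, K.-W. (1983). Construction of improved estimators in multiparameter estimation for discrete exponential families. \emph{Ann. Statist.} 11, 351--367.
\bibitem[Ghosh and Yang(1988)]{GY88} Ghosh, M. and Yang, M.-C. (1988). Simultaneous estimation of Poisson means under entropy loss. \emph{Ann. Statist.} 16, 278--291.
\bibitem[Hodges and Lehmann(1952)]{HL52} Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.} 23, 396--407.
\bibitem[Hudson(1978)]{H78} Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.
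\bibitem[Komaki(2004)]{K04} Komaki, F. (2004). Simultaneous prediction of independent Poisson observables. \emph{Ann. Statist.} 32, 1744--1769.
\bibitem[Komaki(2006)]{K06} Komaki, F. (2006). A class of proper priors for Bayesian simultaneous prediction of independent Poisson observables. \emph{J. Multivariate Anal.} 97, 1815--1828.
\bibitem[Komaki(2015)]{K15} Komaki, F. (2015). Simultaneous prediction for independent Poisson processes with different durations. \emph{J. Multivariate Anal.} 141, 35--48. arXiv:1401.8080.
\bibitem[Li(2023)]{Li23} Li, X. (2023). Nearly minimax empirical Bayesian prediction of independent Poisson observables. arXiv:2310.02004.
\bibitem[Li and Komaki(2022)]{LK22} Li, X. and Komaki, F. (2022). Improved nearly minimax prediction for independent Poisson processes under Kullback--Leibler loss. arXiv:2209.14618.
\bibitem[Polyanskiy and Wu(2021)]{PW21} Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
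\bibitem[Stoltenberg and Hjort(2019)]{SH19} Stoltenberg, E. A. and Hjort, N. L. (2019). Multivariate estimation of Poisson parameters. arXiv:1904.09318.
\bibitem[Xu and Zhou(2011)]{XZ11} Xu, X. and Zhou, D. (2011). Empirical Bayes predictive densities for high-dimensional normal models. \emph{J. Multivariate Anal.} 102, 1417--1428.
\end{thebibliography}

\end{document}
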